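\documentclass{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Convergence Rate of REINFORCE without Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Policy gradient, REINFORCE, exploration, baseline, last iterate, regret, rate of convergence}

\begin{abstract}
Finite-time guarantees for plain policy gradient methods rest on a coverage assumption: the start distribution must already reach the states that matter. We remove this assumption. Consider REINFORCE with one trajectory per update, any constant step size, no regularizer, and action probabilities proportional to $(1+|\theta|)^2$. Started from a single state of any finite-horizon Markov decision process, its last iterate has error $\widetilde O(t^{-1/2})$. The bound does not depend on reward gaps or visitation probabilities. Exploration is supplied by the noise of a constant baseline placed outside the range of the returns. For deterministic transitions, $K$ actions and a fixed horizon $H$, baselines that are geometric in the depth give regret $\widetilde O(\sqrt{K^HT})$, which is optimal up to logarithms. A baseline of unit size at every depth can need a number of episodes that is doubly exponential in $H$.
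\end{abstract}

\maketitle

\section{Introduction}

Policy gradient methods solve a control problem by stochastic gradient ascent on the expected return. Consider a Markov decision process (MDP) whose $S$ states are divided into layers $\mathcal S_1,\dots,\mathcal S_H$, with $K\ge2$ actions. Every episode starts at the same state $s_1$. Taking action $a$ at $s\in\mathcal S_h$ gives a random nonnegative reward and, if $h<H$, a next state drawn from a distribution $P(\cdot|s,a)$ on $\mathcal S_{h+1}$. We let $M$ bound the size of the support of these distributions, so $M=1$ means deterministic transitions. The total reward along any trajectory is at most $1$.

The REINFORCE scheme of Williams \cite{williams} runs one episode $(s_h,a_h)_{h\le H}$ with the current policy $\pi_t=\pi_{\theta_t}$ and sets
\begin{equation}\label{update}
\theta_{t+1}=\theta_t+\eta\sum_{h=1}^H(G_h-b_h)\,\nabla_\theta\log\pi_{\theta_t}(a_h|s_h).
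\end{equation}
Here $G_h$ is the reward collected from step $h$ on, $\eta>0$ is the step size, and the constants $b_h$ are the baselines. They do not affect the mean of the update.

Most of the theory concerns the softmax policy $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, and replaces the single start state by a distribution $\rho$ with \emph{exploring starts}:
\begin{equation}\label{cover}
\min_s\rho(s)>0 .
\end{equation}
Under \eqref{cover}, exact gradient ascent converges to an optimal policy \cite{aklm}. Its rate is $O(1/t)$ \cite{mei-softmax}, with a constant that can be exponentially large \cite{li}. The escort policy
\begin{equation}\label{escort}
\pi_\theta(a|s)\propto|\theta_{s,a}|^p
\end{equation}
of \cite{mei-escort} and its Hadamard form \cite{liu} are analyzed with exact gradients, again under \eqref{cover}. With sampled gradients, \cite{zhang} proves regret $\widetilde O(T^{5/6})$ for REINFORCE with a log barrier. More recently, \cite{labbi} proves polynomial last-iterate bounds by coupling the parameterization with a regularizer. Both bounds become vacuous as $\min_s\rho(s)\to0$.

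Condition \eqref{cover} does the exploration for the learner. It fails whenever the learner cannot choose where to start, for example when a sequence is generated one symbol at a time. Whether gradient ascent converges globally without it is left open in \cite[Section 5.1]{aklm}, and the question is repeated in \cite[Remark 2.1]{liu}. For softmax REINFORCE in finite-horizon problems, \cite{robertson} proves almost sure convergence for every constant step size, but this result is asymptotic. Even in bandits, the regret guarantees for softmax need a step size adapted to the unknown gap \cite{baudry,lattimore}. Policy optimization methods with finite-time guarantees and no coverage assumption use further ingredients, such as estimated models, bonuses or policy covers \cite{cai,pcpg}. The bonus-free method of \cite{attias} uses a regression oracle and has horizon one.

In this paper we settle the finite-time, sampled form of the question: the update \eqref{update} alone can attain the optimal rate without \eqref{cover}. We use the policy
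\begin{equation}\label{policy}
\pi_\theta(a|s)=\frac{(1+|\theta_{s,a}|)^2}{\sum_{a'}(1+|\theta_{s,a'}|)^2},\qquad\theta_0=0,
\end{equation}
and take the derivative of $|\cdot|$ at $0$ to be $\sgn(0)=1$. This is \eqref{escort} with $p=2$, shifted so that $\nabla\log\pi_\theta$ is bounded. It represents every strictly positive policy, and any other positive shift amounts to rescaling $\eta$. To our knowledge, ours is the first bound for unregularized REINFORCE that is uniform over MDPs and needs no coverage. It makes no claim about softmax policies or exact gradients.

Several ingredients are known. A step orthogonal to the parameter raises its squared norm by the squared length of the step. This identity is used in the analysis of Krasulina's eigenvector scheme \cite{krasulina,chen}, and its effect on the effective step size is studied in \cite{arora}. The linear part of our recursion is a learning rule of replicator type \cite{borgers}. That baselines affect exploration was observed in \cite{chung}. Induction over layers of nonstationary bandits comes from tree search \cite{kocsis,shah}, and a trade-off like \eqref{rec} below occurs when bandit algorithms are combined \cite{corral}.

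\medskip

\noindent\textbf{Notations:} $V^\pi,Q^\pi$ are the value functions of $\pi$, and $V^*,Q^*$ are the optimal ones. All take values in $[0,1]$. We write $n_t(s)$ for the number of visits to $s$ in the first $t$ episodes, and
$\mathrm{Reg}(T)=\sum_{t=0}^{T-1}(V^*(s_1)-V^{\pi_t}(s_1))$. The size of the baseline $b_h$ is its distance $\sigma_h$ from the interval $[0,1]$. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change from line to line. The notation $\widetilde O$ hides powers of logarithms, whose exponents may depend on $H$.

\section{Main Results}

The error at each state is controlled by the number of visits to that state.

\begin{theorem}\label{main}
For every $\eta>0$ there is $C_0\ge1$ with the following property. Run \eqref{update}, \eqref{policy} with $\sigma_h\ge1$ for all $h$. Let $T\ge2$, $\delta\in(0,1)$ and $L=\log(SKT/\delta)$, and define
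\begin{equation}\label{rec}
B_{H+1}=0,\qquad B_h=C_0L^3\sqrt K\Big(\sigma_h+\frac{MB_{h+1}^2}{\sigma_h}\Big).
\end{equation}
With probability at least $1-\delta$, for all $t\le T$, $h\le H$ and $s\in\mathcal S_h$,
\begin{equation}\label{goal}
V^*(s)-V^{\pi_t}(s)\le\frac{B_h}{\sqrt{1+n_t(s)}} .
\end{equation}
In particular, $V^*(s_1)-V^{\pi_T}(s_1)\le B_1/\sqrt T$ and $\mathrm{Reg}(T)\le2B_1\sqrt T$.
\end{theorem}

For fixed baselines the scheme does not depend on $T$ or $\delta$. Taking $\delta=T^{-2}$ for each $T$ shows that the error is $\widetilde O(T^{-1/2})$ both in expectation and almost surely. Solving \eqref{rec} gives explicit constants.

\begin{corollary}\label{cor}
Put $\Lambda=2C_0L^3$.
\begin{enumerate}
\item If $\sigma_h=1$, then $B_1\le(\Lambda M\sqrt K)^{2^H-1}$.
\item If $\sigma_h=(KM)^{(H-h)/2}$, then $B_1\le\Lambda^{2^H-1}\sqrt{K^HM^{H-1}}$.
\item If $\sigma_h=(\Lambda^2KM)^{(H-h)/2}$, then $B_1\le\Lambda^{H}\sqrt{K^HM^{H-1}}$.
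\end{enumerate}
\end{corollary}

\begin{proof}
In (1), $B_H\le\Lambda\sqrt K$ and $B_h\le\Lambda M\sqrt K B_{h+1}^2$ for $h<H$. For the other parts put $u_h=B_h/(\sigma_h\sqrt K)$, so that $u_H=\Lambda/2$. In (2), $u_h=\frac\Lambda2(1+u_{h+1}^2)$. In (3), $u_h=\frac\Lambda2(1+u_{h+1}^2/\Lambda^2)$, so $u_h\le\Lambda$. The claims follow by induction.
\end{proof}

On a $K$-ary tree with terminal rewards, the problem is a bandit with $K^H$ arms. Every algorithm then has worst-case regret of order at least $\sqrt{K^HT}$ for $T\ge K^H$ \cite{auer}. Thus for $M=1$ and fixed $H$, parts (2) and (3) are minimax optimal up to logarithms. The next theorem shows that REINFORCE pays the same factor when there are few states, and that the double exponential in part (1) is real.

\begin{theorem}\label{lower}
Fix $\eta>0$ and run \eqref{update}, \eqref{policy}.
\begin{enumerate}
\item For any baselines and any $T\ge K^H$, there is an MDP with $M=1$ and $S\le2H$ on which $E[\mathrm{Reg}(T)]\ge\sqrt{K^HT}/32$.
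\item Let $\sigma_h=1$ for all $h$, and let $H$ be even and large enough. There is an MDP with $K=2$, $M=1$, $S\le2H$ and $V^*(s_1)=1$ on which, with probability at least $1/2$, none of the first $\lfloor2^{2^{H/8}}\rfloor$ episodes has return above $1/2$.
\end{enumerate}
\end{theorem}

\section{Proof of the Theorem}

This section proves Theorem \ref{main}. The only probabilistic tool is a simple form of Freedman's inequality \cite{freedman}.

\begin{lemma}\label{prob}
Let $Y_r$ be $\mathcal G_{r+1}$-measurable for a filtration $(\mathcal G_r)$, let $E_r=E[\,\cdot\,|\mathcal G_r]$, and suppose $|Y_r|\le b$. Take sums over a fixed finite range. For $z>0$ and $0<\lambda\le1/b$,
\[
P\Big(\sum(Y_r-E_rY_r)\ge\lambda\sum E_rY_r^2+z/\lambda\Big)\le e^{-z}.
\]
If also $Y_r\ge0$, then each of the inequalities
\[
\tfrac12\sum E_rY_r-bz\le\sum Y_r\le2\sum E_rY_r+bz
\]
fails with probability at most $e^{-z}$.
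\end{lemma}

\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the partial products of the variables $\exp(\lambda Y_r-\lambda E_rY_r-\lambda^2E_rY_r^2)$ form a supermartingale. Markov's inequality gives the first claim. For the others, argue in the same way with $u=Y_r/b$, using $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$.
\end{proof}

Fix a state $s\in\mathcal S_h$ and write $\sigma=\sigma_h$. Its parameters change only in the episodes that visit it. Number the visits in the first $T$ episodes by $r=0,1,\dots$, and let $\mathcal G_r$ be the history up to the arrival at $s$ on visit $r$. Increments that belong to visits which do not occur are set to zero.

Let $\theta_{s,a}$ be the parameters after $r$ visits, and define
\[
x_{r,a}=\frac{(1+|\theta_{s,a}|)^2}{2\eta},\qquad N_r=\sum_ax_{r,a},\qquad p_r=\frac{x_r}{N_r},\qquad\nu_{r,a}=\sum_{i<r}p_{i,a}.
\]
On visit $r$ the action $A_r$ has law $p_r$. Put $\ell_r=b_h-G_h$, so that $\sigma\le|\ell_r|\le2\sigma$. With $\pi$ the policy of that episode, put
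\[
\Delta_a=V^*(s)-Q^*(s,a),\qquad e_{r,a}=Q^*(s,a)-Q^\pi(s,a).
\]
Both lie in $[0,1]$, and $E_r[\ell_r|A_r=a]=b_h-V^*(s)+\Delta_a+e_{r,a}$. We view vectors as functions of the action. We write $\Var_r$ and $\Cov_r$ for variance and covariance under $p_r$, and $\one_a$ for the indicator of $a$.

\begin{lemma}\label{step}
For $f\in[0,1]^K$,
\begin{equation}\label{linear}
\ip{x_{r+1}}{f}=\ip{x_r}{f}+\xi_r(f)+\ip{m_r}{f},\qquad\xi_r(f)=2\ell_r\big(\ip{p_r}{f}-f(A_r)\big),
\end{equation}
where $0\le m_{r,a}\le C\sigma^2$ and
\begin{equation}\label{bonus}
\frac{\sigma^2(1-p_{r,a})}{N_r}\le E_rm_{r,a}\le\frac{C\sigma^2}{N_r}.
\end{equation}
Moreover $|\xi_r(f)|\le4\sigma$, and
\[
E_r\xi_r(f)=-2\Cov_r(f,\Delta+e_r),\qquad E_r\xi_r(f)^2\le16\sigma^2\Var_r(f).
\]
In particular, $N_{r+1}-N_r=\sum_am_{r,a}\ge0$.
\end{lemma}

\begin{proof}
We have
\[
\frac{\partial\log\pi_\theta(A_r|s)}{\partial\theta_{s,a}}=\frac{2\sgn(\theta_{s,a})(\one_a(A_r)-p_{r,a})}{1+|\theta_{s,a}|}.
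\]
Let $\psi=\sqrt{x_{r,a}}$, $\psi_0=(2\eta)^{-1/2}\le\psi$ and $d=\ell_r(p_{r,a}-\one_a(A_r))/\psi$. Then \eqref{update} reads $\sqrt{x_{r+1,a}}=\psi_0+|\psi+d-\psi_0|$. Squaring gives
\[
x_{r+1,a}=x_{r,a}+2\psi d+m_{r,a},\qquad m_{r,a}=d^2+4\psi_0(\psi_0-\psi-d)_+ ,
\]
which is \eqref{linear}. Since $|d|\le2\sigma/\psi_0$, we have $m_{r,a}\le C\sigma^2$.

The mean $E_rd^2$ lies between $1$ and $4$ times $\sigma^2p_{r,a}(1-p_{r,a})/x_{r,a}$, which equals $\sigma^2(1-p_{r,a})/N_r$. The second term of $m_{r,a}$ is at most $4\psi_0|d|$, and it vanishes unless $\psi\le\psi_0+2\sigma/\psi_0$. In that case $E_r|d|\le4\sigma\psi/N_r\le C\sigma^2/N_r$. This proves \eqref{bonus}.

The statements on $\xi_r(f)$ follow from the bounds on $\ell_r$ and its conditional mean. For the last one, take $f\equiv1$.
\end{proof}

By \eqref{bonus}, an unlikely action gains weight at a rate of order $\sigma^2/N_r$, however bad it looks. This is the source of exploration. Next we collect all the concentration that is needed.

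\begin{lemma}\label{event}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for every state $s$ and all $0\le i\le j\le n_T(s)$. Sums are over $i\le r<j$.

\textup{(1)} Let $f$ be $\one_a$, or the indicator of a set $\{\Delta\ge z\}$, or $(1-\Delta/z)_+$ with $z\in[1/T,1]$ a power of two. For all $\lambda\in(0,1]$,
\begin{equation}\label{E1}
\Big|\sum\big(\xi_r(f)+2\Cov_r(f,\Delta+e_r)\big)\Big|\le\lambda\sum\Var_r(f)+\frac{C\sigma^2L}{\lambda}.
\end{equation}

\textup{(2)} For every $a$,
\begin{equation}\label{E2}
\frac{\sigma^2}2\sum\frac{1-p_{r,a}}{N_r}-C\sigma^2L\le\sum m_{r,a}\le C\sigma^2\sum\frac1{N_r}+C\sigma^2L .
\end{equation}

\textup{(3)} Among the first $j$ visits, at most $2\nu_{j,a}+CL$ choose $a$. If $h<H$, at least $\frac12P(s'|s,a)\nu_{j,a}-CL$ of them choose $a$ and move to $s'$.
\end{lemma}

\begin{proof}
For (1), apply Lemma \ref{prob} to $\pm\xi_r(f)$ with parameter $\lambda/(16\sigma^2)$, for each power of two $\lambda\in[1/(2T),1]$. Rounding covers every $\lambda\in[1/T,1]$. For $\lambda<1/T$ the bound is trivial, since the left side is at most $8\sigma T$. For (2) and (3), apply the second part of Lemma \ref{prob} to $m_{r,a}$ and to the relevant indicators. There are at most $(SKT)^C$ applications in total, so a union bound with deviation parameter $CL$ finishes the proof.
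\end{proof}

The rest of the argument is deterministic and takes place on $\mathcal E$. We begin with the growth of the norm.

\begin{lemma}\label{norm}
If $K\sigma^2L^2\le n\le n_T(s)$, then $c\sigma\sqrt{Kn}\le N_n\le C\sigma\sqrt{Kn}$.
\end{lemma}

\begin{proof}
Put $R=\sigma\sqrt{Kn}$, so that $K\sigma^2L\le R$. Sum \eqref{E2} over $a$ and use that $N_r$ is nondecreasing:
\[
N_n\ge\frac{\sigma^2(K-1)n}{2N_n}-CK\sigma^2L\ge\frac{R^2}{4N_n}-CR .
\]
Hence $N_n\ge cR$. If $N_n\ge R$, let $i$ be the first index with $N_i\ge R$. Then $N_i\le R+CK\sigma^2$, also when $i=0$. By \eqref{E2}, $N_n\le N_i+CK\sigma^2n/R+CK\sigma^2L\le CR$.
\end{proof}

Now fix $1\le n\le n_T(s)$ and $\beta\ge0$. Put $\omega_{r,a}=\min\{1,\beta/\sqrt{\nu_{r,a}}\}$, with $\omega_{0,a}=1$. The induction over layers will provide the hypothesis
\begin{equation}\label{hyp}
e_{r,a}\le\omega_{r,a}\qquad\text{for all $a$ and all $r<n$}.
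\end{equation}
Define
\[
D=L(\sigma^2+\beta^2),\qquad R=\sigma\sqrt{Kn}.
\]
In the sum $\sum_{r<n}p_{r,a}e_{r,a}^2$, the terms with $\nu_{r,a}\le1$ contribute at most $2$. For the other terms, $p_{r,a}/\nu_{r,a}\le2\log(\nu_{r+1,a}/\nu_{r,a})$, so they contribute at most $2\beta^2\log n$. Thus
\begin{equation}\label{budget}
\sum_{r<n}p_{r,a}e_{r,a}^2\le2D\quad\text{for each }a,\qquad\sum_{r<n}\ip{p_r}{e_r^2}\le2KD .
\end{equation}

We use two constants that depend only on $\eta$: a small $\kappa\le1/16$, chosen first, and then a large $\Gamma$. In Lemmas \ref{escape}--\ref{tried}, the constants $c,C$ do not depend on them. Let $k=\lfloor\kappa n\rfloor$, and let $y$ be the power of two with
\[
\Gamma KD/R\le y<2\Gamma KD/R .
\]
In these four lemmas we assume \eqref{hyp} and $y\le1/16$. The definitions give
\begin{equation}\label{facts}
\frac{KD}{y}\le\frac R\Gamma,\qquad\frac{\sigma^2n}{R}=\frac RK,\qquad\frac{yn}{R}\ge\Gamma L,\qquad R\le\sigma^2e^L,\qquad y\ge\frac1T .
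\end{equation}
Also $R\ge16\Gamma KD$, so $n\ge(16\Gamma)^2K\sigma^2L^2$. Hence $k\ge\kappa n/2$, and by Lemma \ref{norm},
\begin{equation}\label{NR}
cR\le N_r\le CR\qquad\text{for }n/8\le r\le n .
\end{equation}

We first show that the policy cannot stay away from the good actions for long.

\begin{lemma}\label{escape}
Every integer interval $[i,i+2k]\subset[n/8,n]$ contains an $r$ with $p_r(\Delta\ge y)\le1/4$.
\end{lemma}

\begin{proof}
Suppose not, and take $a$ with $\Delta_a=0$. Throughout the interval, $1-p_{r,a}\ge1/4$ and
\[
-\Cov_r(\one_a,\Delta+e_r)=p_{r,a}\big(\ip{p_r}{\Delta+e_r}-e_{r,a}\big)\ge p_{r,a}\Big(\frac y8-\frac{2e_{r,a}^2}{y}\Big).
\]
Here we used $\ip{p_r}{\Delta+e_r}\ge y/4$ and $e_{r,a}\le y/8+2e_{r,a}^2/y$. Apply \eqref{E1} with $\lambda=y/8$ and $\Var_r(\one_a)\le p_{r,a}$. Together with \eqref{linear}, \eqref{E2}, \eqref{budget} and \eqref{NR}, this gives, for $i\le j\le i+2k$,
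\[
x_{j,a}\ge\frac y8\sum_{i\le r<j}p_{r,a}+\frac{c\sigma^2(j-i)}R-\frac{CD}y .
\]
If $j\ge i+k$, then $\sigma^2(j-i)/R\ge\kappa R/(2K)\ge\kappa\Gamma D/(2y)$ by \eqref{facts}. For $\Gamma$ large, the last two terms therefore add up to at least $\sigma^2$. So for these $j$,
\[
x_{j,a}\ge\sigma^2+\frac{cy}R\sum_{i+k\le r<j}x_{r,a}.
\]
By induction, $x_{i+2k,a}\ge\sigma^2(1+cy/R)^k\ge\sigma^2e^{c\kappa\Gamma L}$. But $x_{i+2k,a}\le CR\le C\sigma^2e^L$, which is a contradiction for $\Gamma$ large.
\end{proof}

Once the good actions carry most of the weight, they keep it.

\begin{lemma}\label{stable}
For all $j\in[n/4,n]$, we have $p_j(\Delta<8y)\ge1/2$.
\end{lemma}

\begin{proof}
Let $f=(1-\Delta/(8y))_+$. By Lemma \ref{escape}, there is $i\in[j-2k,j]$ with $\ip{p_i}{f}\ge\frac34\cdot\frac78=\frac{21}{32}$. For any two actions,
\[
(f(a)-f(a'))(\Delta_{a'}-\Delta_a)\ge8y\,(f(a)-f(a'))^2,
\]
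so $-\Cov_r(f,\Delta)\ge8y\Var_r(f)$. Also $|\Cov_r(f,e_r)|\le y\Var_r(f)+\ip{p_r}{e_r^2}/y$. Using \eqref{E1} with $\lambda=y$, together with $m_r\ge0$ and \eqref{budget}, we get
\[
\ip{x_j}{f}\ge\ip{x_i}{f}-\frac{CKD}y\ge\frac{21}{32}N_i-\frac{CR}\Gamma .
\]
By \eqref{E2}, $N_j-N_i\le CK\sigma^2k/R+CK\sigma^2L\le C(\kappa+1/\Gamma)R$. Dividing by $N_j\ge cR$ gives
\[
\ip{p_j}{f}\ge\frac{21}{32}-C\Big(\kappa+\frac1\Gamma\Big)\ge\frac12
\]
for $\kappa$ small and $\Gamma$ large. Finally, $f$ is at most the indicator of $\{\Delta<8y\}$.
\end{proof}

Competition with the good actions then removes the actions with larger gaps.

\begin{lemma}\label{gaps}
For all $j\in[n/2,n]$, we have $\ip{p_j}{\Delta}\le CLy$.
\end{lemma}

\begin{proof}
Fix $z\in[16y,1]$. Let $f$ be the indicator of $\{\Delta\ge z\}$, and put $W_r=\ip{x_r}{f}$ and $w_r=W_r/N_r$. For $n/4\le r<n$, Lemma \ref{stable} gives
\[
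\Cov_r(f,\Delta)=\sum_{\Delta_a\ge z>\Delta_{a'}}p_{r,a}p_{r,a'}(\Delta_a-\Delta_{a'})\ge\frac{w_r(z-8y)}2\ge\frac{zw_r}4 .
\]
Since $\Var_r(f)\le w_r$, we also have $|\Cov_r(f,e_r)|\le zw_r/8+2\ip{p_r}{e_r^2}/z$. Apply \eqref{E1} with $\lambda=z/8$, and then \eqref{E2} and \eqref{budget}. For some constant $C_1\ge1$ and all $n/4\le i\le j\le n$,
\begin{equation}\label{W}
W_j\le W_i+\sum_{i\le r<j}\frac{C_1K\sigma^2-zW_r/8}{N_r}+\frac{C_1KD}z .
\end{equation}
Let $\bar W=16C_1KD/z$. The last term of \eqref{W} is $\bar W/16$. Whenever $W_r>\bar W$, the $r$-th summand is at most $-czW_r/R$.

We claim that $W_r\le\bar W$ for some $r\in[n/4,n/2]$. Suppose not, and let $l=\lceil C_2R/z\rceil$ with $C_2$ a large constant. If $W_r\ge W_i/2$ throughout some $[i,i+l]\subset[n/4,n/2]$, then \eqref{W} gives
\[
W_{i+l}\le\tfrac{17}{16}W_i-\tfrac12cC_2W_i<0,
\]
which is impossible. So $W$ halves within every $l$ steps. By \eqref{facts}, there is room for at least $c\Gamma L-1$ successive halvings. For $\Gamma$ large, this contradicts $\sigma^2\le\bar W<W_r\le C\sigma^2e^L$.

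For $j\in[n/2,n]$, let $i\in[n/4,j]$ be the last index with $W_i\le\bar W$. In \eqref{W}, only the summand with $r=i$ can be positive, and it is at most $\bar W/16$ because $N_i\ge1$. Hence $W_j\le2\bar W$, and so $p_j(\Delta\ge z)\le CKD/(zR)\le Cy/z$. Therefore
\[
\ip{p_j}{\Delta}=\int_0^1p_j(\Delta\ge z)\,dz\le16y+Cy\log(1/y)\le CLy .\qedhere
\]
\end{proof}

It remains to control the errors inherited from the next layer. The point is that an action cannot become likely without being tried often.

\begin{lemma}\label{tried}
We have $\ip{p_n}{\omega_n}\le Cy$.
\end{lemma}

\begin{proof}
Fix $a$, and write $x=x_{n,a}$ and $\nu=\nu_{n,a}$. We claim that
\begin{equation}\label{xnu}
x\le C\max\{Ly\nu,\ \sigma\sqrt{L\nu},\ \sigma^2L\}.
\end{equation}
If $x_{r,a}>x/2$ for all $r\in[n/2,n]$, then $\nu\ge cnx/R\ge cx/y$, and \eqref{xnu} holds.

Otherwise there are $n/2\le i<j\le n$ with $x_{i,a}\le x/2$, $x_{j,a}\ge x$, and $x/2<x_{r,a}<x$ for $i<r<j$. We bound the increase over $i\le r<j$. In this range $p_{r,a}\le Cx/R$, and $(j-i-1)x/R\le C\nu$. By Lemma \ref{gaps},
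\[
-\Cov_r(\one_a,\Delta+e_r)\le p_{r,a}\big(CLy+\ip{p_r}{e_r}\big).
\]
By the Cauchy--Schwarz inequality and \eqref{budget},
\[
\sum p_{r,a}\ip{p_r}{e_r}\le\Big(\frac{Cx\nu}R\cdot2KD\Big)^{1/2}\le C\sqrt{x\nu y}.
\]
With $\lambda=\min\{1,\sigma\sqrt{L/\nu}\}$, the right side of \eqref{E1} for $f=\one_a$ is at most $C(\sigma\sqrt{L\nu}+\sigma^2L)$. By \eqref{E2}, $\sum m_{r,a}\le C\sigma^2\nu/x+C\sigma^2L$. Altogether,
\[
\frac x2\le C\Big(Ly\nu+\sqrt{x\nu y}+\sigma\sqrt{L\nu}+\frac{\sigma^2\nu}x+\sigma^2L\Big).
\]
One of the five terms is at least $cx$, and each case implies \eqref{xnu}.

If the maximum in \eqref{xnu} is its second or third entry, then
\[
p_{n,a}\omega_{n,a}\le C(\sigma\beta\sqrt L+\sigma^2L)/R\le CD/R .
\]
If it is the first, then $p_{n,a}\omega_{n,a}^2\le CLy\beta^2/R\le CyD/R$. Since $\omega\le y+\omega^2/y$, in all cases $p_{n,a}\omega_{n,a}\le p_{n,a}y+CD/R$. Now sum over $a$.
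\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\kappa$ and $\Gamma$, and let $C$ now depend on them. On $\mathcal E$, hypothesis \eqref{hyp} implies
\begin{equation}\label{local}
\ip{p_n}{\Delta+\omega_n}\le CLy\le CL^2\sqrt{\frac Kn}\Big(\sigma+\frac{\beta^2}\sigma\Big).
\end{equation}
For $y\le1/16$ this follows from Lemmas \ref{gaps} and \ref{tried}. For $y>1/16$ it holds because the left side is at most $2$.

We prove \eqref{goal} by downward induction on $h$. Let $s\in\mathcal S_h$, $t\le T$ and $n=n_t(s)$. We may assume $n\ge1$, since $B_h\ge1$. If $h<H$, Lemma \ref{event}(3) gives $1+n_t(s')\ge P(s'|s,a)\nu_{n,a}/(CL)$. Using the induction hypothesis and $\sum_{s'}\sqrt{P(s'|s,a)}\le\sqrt M$, we obtain
\begin{equation}\label{child}
Q^*(s,a)-Q^{\pi_t}(s,a)=\sum_{s'}P(s'|s,a)\big(V^*(s')-V^{\pi_t}(s')\big)\le\frac{\beta}{\sqrt{\nu_{n,a}}},
\end{equation}
where $\beta^2=CLMB_{h+1}^2$. If $h=H$, the left side is zero and the same bound holds.

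Visit $r$ takes place under a policy $\pi_{t'}$ with $n_{t'}(s)=r$. So \eqref{child} at earlier times gives \eqref{hyp}. At time $t$, \eqref{child} and \eqref{local} give
\[
V^*(s)-V^{\pi_t}(s)\le\ip{p_n}{\Delta+\omega_n}\le CL^3\sqrt{\frac K{1+n}}\Big(\sigma_h+\frac{MB_{h+1}^2}{\sigma_h}\Big).
\]
This $C$ depends only on $\eta$, and we take $C_0=\max\{1,C\}$. The last two assertions of the theorem follow from $n_t(s_1)=t$.
\end{proof}

\section{Examples}

Two examples prove Theorem \ref{lower}. Both contain a \emph{lock} of depth $k$. This is a chain of $k$ states with a secret word in $\{1,\dots,K\}^k$. At each state the correct letter continues along the chain, and any other action moves to a second chain that cannot be left.

Suppose that the returns do not depend on the actions taken in the lock or after it, and that the word is uniformly random. The visits to the $i$-th state of the lock, and the actions chosen there, are determined by the learner's randomness, the returns and the first $i-1$ letters. They are therefore independent of the $i$-th letter. Hence, for each $j$, the probability that the $j$-th entry into the lock occurs and spells the word is at most $K^{-k}$.

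\begin{proof}[Proof of Theorem \ref{lower}(1)]
Take a lock of depth $H$ with a reward only at the last step. The reward is Bernoulli with mean $\frac12+\varepsilon$ if the word was spelled, and with mean $\frac12$ otherwise. Let $Z$ count the episodes among the first $T$ that spell the word. For $\varepsilon=0$, the observation above gives a word with $E_0Z\le T/K^H$.

Fix this word and let $\varepsilon=\frac18\sqrt{K^H/T}$. By the chain rule, the relative entropy of the law of the run for $0$ with respect to the law for $\varepsilon$ is at most $4\varepsilon^2E_0Z\le1/16$. Pinsker's inequality gives $E_\varepsilon Z\le T/2+T/\sqrt{32}\le3T/4$. So the expected regret is at least $\varepsilon T/4$.
\end{proof}

The second example adapts the chains used against tree search in \cite{coquelin,orseau}.

\begin{proof}[Proof of Theorem \ref{lower}(2)]
Let $H=2k$, $T=\lfloor2^{2^{k/4}}\rfloor$ and $\delta=1/4$, so that $L\le C2^{k/4}$. Take states $q_1=s_1,q_2,\dots,q_{k+1}$. For $h\le k$, action $1$ at $q_h$ pays $(k+1-h)/(2k)$ and moves to the second chain, which pays nothing. Action $2$ pays nothing and moves to $q_{h+1}$. The state $q_{k+1}$ begins a lock of depth $k$, and spelling the word pays $1$.

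Until the word is first spelled, the run can be coupled with the run in which this last reward is removed. We analyze that modified MDP on its event $\mathcal E$.

At $q_h$ with $h\le k$, we have $\Delta_1+e_{r,1}=0$ and $\Delta_2+e_{r,2}\ge\gamma:=1/(2k)$. By \eqref{linear} and \eqref{E1} with $\lambda=\gamma$,
\begin{equation}\label{two}
x_{j,1}\ge x_{i,1}+\sum_{i\le r<j}\big(\gamma p_{r,1}p_{r,2}+m_{r,1}\big)-CL/\gamma .
\end{equation}
Let $n_0=C_3(L/\gamma)^2$ with $C_3$ large, and let $n_0\le n\le n_T(q_h)$. By Lemma \ref{norm}, $c\sqrt n\le N_r\le C\sqrt n$ on $[n/2,n]$. If $p_{i,1}\ge1/2$ for some $i$ in this interval, then $x_{i,1}\ge c\sqrt n$. If not, then $\sum_{n/2\le r<n}m_{r,1}\ge c\sqrt n-CL$ by \eqref{E2}. In both cases \eqref{two} gives $x_{n,1}\ge c\sqrt n$, so $p_{n,1}\ge c$.

Now \eqref{two} with $i=0$ gives $\nu_{n,2}\le n_0+C\sqrt n/\gamma$, and this is trivial for $n<n_0$. By Lemma \ref{event}(3), with $J=CkL\ge1$,
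\[
n_T(q_{h+1})\le J\sqrt{n_T(q_h)}+J^2 .
\]
Thus $z_h=\max\{1,n_T(q_h)/J^2\}$ satisfies $z_{h+1}\le2\sqrt{z_h}$, and $z_{k+1}\le4T^{2^{-k}}\le8$.

So for every word, with probability at least $3/4$, the lock is entered at most $8J^2\le Ck^22^{k/2}$ times. Averaging over words, we find one that is spelled within $T$ episodes with probability at most $1/4+Ck^22^{-k/2}$. This is at most $1/2$ for large $k$. Every other trajectory has return at most $1/2$.
\end{proof}

\section{Conclusion}

With the policy \eqref{policy}, REINFORCE needs no exploring starts. The noise of the baseline supplies the exploration, and the growth of the parameter norm supplies the decay of the effective step size. Table \ref{tab} compares this with earlier guarantees.

\begin{table}[ht]
\centering
\small
\caption{Tabular policy gradient schemes without bonuses or models. The first three rows concern discounted problems.}\label{tab}
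\begin{tabular}{|l|c|c|l|}
\hline
Scheme&Gradient&Needs \eqref{cover}&Guarantee\\
\hline
Softmax, escort \cite{mei-softmax,mei-escort,liu}&exact&yes&$O(1/t)$, instance dependent\\
\hline
Log barrier \cite{zhang}&sampled&yes&regret $\widetilde O(T^{5/6})$\\
\hline
Coupled regularizer \cite{labbi}&sampled&yes&polynomial, last iterate\\
\hline
Softmax \cite{robertson}&sampled&no&asymptotic\\
\hline
Theorem \ref{main}&sampled&no&$\widetilde O(t^{-1/2})$, last iterate\\
\hline
\end{tabular}
\end{table}

We leave the following questions open.

\begin{enumerate}
\item For stochastic transitions, Corollary \ref{cor} contains the factor $M^{(H-1)/2}$, which the lower bound does not. Can it be replaced by a polynomial in $S$? Can the logarithmic factors, which accumulate over the layers, be removed?

\item The shift in \eqref{policy} makes $m_{r,a}$ bounded. For the unshifted policy \eqref{escort} this term is unbounded, and our proof of \eqref{E2} does not apply.

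\item Our baselines lie outside the range of the returns, while baselines chosen to reduce variance lie inside it. It would be useful to know how much variance can be removed without losing exploration.

\item The induction uses the layers. Discounted problems with cycles and stationary policies need a different argument.
\end{enumerate}

\end{document}
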